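\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dth}{d_{\mathrm{th}}}
\newcommand{\dopt}{d_{\mathrm{opt}}}

\begin{document}

\title{Coded Power Scheduling of Kalman Filtering with Data Packet Drops: The Best Universal Riccati Loss Rate for Many Outputs, Within a Factor $\e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends the $m$ components of each measurement of a linear Gaussian system to a remote estimator, one packet at a time. A high-power packet always arrives, and a low-power packet arrives with probability $\beta<1$. For innovation-threshold scheduling, Wang, Chen, Sun and Cai bounded the error covariance by a composite Riccati iteration with an information rate $\lambda$, under a Gaussian approximation. This paper asks which rates can really be guaranteed. We assume that the scheduler sees the whole measurement vector, the estimator observes the power levels, packets are acknowledged, and the two ends share a random seed. For a high-power fraction $\mu\in(0,1)$, let $\ell=(1-\beta)(1-\mu)$ and $d=\ell\exp(-2H(\mu)/\ell)$, where $H$ is the binary entropy. We construct a scheduler that encodes the lost measurements in the power levels of later packets. For every system, however coupled or unstable, its true error covariance obeys the Riccati bound at all times with loss rate $1-\lambda=d$. It uses on average $\mu m+O(\sqrt m\log m)$ high-power packets per period, with a constant that depends only on $\mu$ and $\beta$. This loss rate is always below the nominal one of the threshold scheduler. Conversely, no scheduler with high-power fraction $\mu$ can guarantee a loss rate below $d/\e$ for all systems. For large well-conditioned systems with state dimension of order $m$, the least excess error over the full-data Kalman filter is of order $(1-\mu)^{(3-\beta)/(1-\beta)}$ near $\mu=1$. Every scheduler that treats the components separately has an excess of order at least $(1-\mu)^3$.
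\end{abstract}

\section{Introduction}

Radio transmission takes a large share of the energy of a battery-driven sensor. A node with two power levels can save energy by using the lower one, at the risk of losing packets. The basic design question for remote estimation is how much accuracy must be given up for a given saving.

Offline schedulers fix the transmission times or power levels in advance \cite{savage,shixie}. When arrivals are independent of the data, the estimator is a Kalman filter with intermittent observations, and a modified Riccati iteration bounds its mean covariance \cite{sinopoli}. Online schedulers spend energy on the measurements with large innovations \cite{wu,youxie}. Threshold rules of this kind are optimal for a perfectly observed scalar source \cite{lipsa}. For general systems they make the posterior non-Gaussian, and the analyses in \cite{wu,youxie} replace it by a Gaussian. Stochastic triggers \cite{han} and related power laws \cite{wupower} avoid the approximation by prescribing a special form for the loss probability.

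Wang, Chen, Sun and Cai \cite{wang} combined two power levels, packet drops and componentwise transmission. Their scheduler compares each scalar innovation with a threshold. Under the Gaussian approximation, the scheduler and the channel affect each component through one number $\lambda$, its information rate. The mean covariance is then bounded by a composition of $m$ modified Riccati maps. A useful feature of this description is that $\lambda$ does not depend on the system. Two questions remain. Can such a bound be guaranteed for the true error? How large can $\lambda$ be for a given energy?

The second question is hard because scheduling decisions carry information. This effect is familiar from the use of timing in control \cite{facets}. It also makes the choice of which component to send a nonconvex problem, even for two static Gaussian sources \cite{vasconcelos}. We answer the first question for systems with many outputs, and the second up to a factor $\e$ in the loss rate $1-\lambda$. The contributions are as follows.

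\begin{enumerate}
\item We devise a coded scheduler for general linear Gaussian systems, whose estimator is a sequential Kalman filter with an exact covariance recursion. It attains the Riccati bound of \cite{wang} with the loss rate $d(\mu)$ in \eqref{eq:d}, which is strictly below the nominal loss rate of the threshold rule. The energy overhead is $O(\sqrt m\log m)$ packets per period, uniformly over systems and over time (Theorem~\ref{thm:suff}). For $\mu\ge1/2$, a version with scalar quantizers needs no codebook search and loses a factor of three.

\item We prove a lower bound for arbitrary schedulers and estimators (Theorem~\ref{thm:nec}). It shows that $d(\mu)$ is within a factor $\e$ of the best loss rate that can be guaranteed for all systems with many outputs. For large well-conditioned systems, it also gives the order of the optimal excess error of each individual system near $\mu=1$. On these systems, deciding separately for each component is worse by a factor that is unbounded as $\mu\to1$, provided that $\beta>0$ (Corollary~\ref{cor:system}).
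\end{enumerate}

The results concern one scheduler that sees all $m$ components. As in \cite{wang}, packets carry raw measurements and the estimator observes the power levels. We also use acknowledgements and a shared random seed.

The construction draws on several known ideas. Describing one block of data through the next block of channel inputs is the block Markov method of causal state communication \cite{choudhuri}. Gaussian test channels followed by a Kalman filter are central to sequential rate-distortion theory \cite{tanaka}. We use the interval algorithm \cite{hanhoshi}, the Poisson functional representation \cite{lielgamal,lianantharam}, and randomized quantizers with Gaussian error \cite{wilson,hegazy}. The difficulty here is that a coding failure, however rare, can violate the covariance bound of a sufficiently ill-conditioned system. Our scheme never fails to decode, and its safeguard does not disturb the Gaussian law of the error.

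Section~\ref{sec:form} states the problem. Section~\ref{sec:alg} presents the scheduler and the filter. Section~\ref{sec:cond} proves the sufficient and the necessary conditions, and Section~\ref{sec:concl} concludes.

\emph{Notations:} A prime denotes transposition, and inequalities between symmetric matrices refer to the positive semidefinite order. Logarithms are natural unless a base is shown. We write $H(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)$, and $\E[X;B]$ for $\E[X\mathbf 1_B]$.

\section{Problem Formulation and Preliminaries}\label{sec:form}

The system is
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\upsilon_k,
\end{equation}
with $x_k\in\mathbb R^n$ and $y_k=(y_k^1,\dots,y_k^m)'$. The vectors $\omega_k\sim\mathcal N(0,Q)$, $\upsilon_k\sim\mathcal N(0,R)$ and $x_0\sim\mathcal N(\hat x_0,P_0)$ are all independent, and $P_0>0$. The $i$th row of $C$ is $C_i$.

Each period $k\ge1$ has $m$ slots. In slot $i$ the sensor sends $y_k^i$ with high power ($\gamma_k^i=1$) or low power ($\gamma_k^i=0$). The arrival indicator is
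\[
\theta_k^i=\gamma_k^i+(1-\gamma_k^i)\beta_k^i,
\]
where the $\beta_k^i$ are i.i.d.\ Bernoulli variables with mean $\beta\in[0,1)$, independent of the system. The energy used in period $k$ is an affine function of $\sum_i\gamma_k^i$.

\begin{assumption}\label{as:sys}
The pair $(A,Q^{1/2})$ is controllable, the pair $(C,A)$ is observable, and $R=\mathrm{diag}\{R_1,\dots,R_m\}>0$.
\end{assumption}

\begin{assumption}\label{as:info}
The sensor knows $y_k$ at the start of period $k$ and learns $\theta_k^i$ at the end of slot $i$. The estimator observes $(\gamma_k^i,\theta_k^i,\theta_k^iy_k^i)$. Both have perfect recall. They share a seed $W$, independent of the system and the channel, which supplies as many independent random variables as needed.
\end{assumption}

Both assumptions hold throughout. A \emph{strategy} consists of arbitrary measurable rules by which the sensor chooses each $\gamma_k^i$ and the estimator chooses $\hat x_k$ at the end of period $k$. The sensor knows everything the estimator knows, so any feedback is covered. The true error matrix is
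\[
M_k=\E[(x_k-\hat x_k)(x_k-\hat x_k)'].
\]

A strategy is \emph{separate} if $\gamma_k^i$ is a function of $y_k^i$, the earlier vectors $y_1,\dots,y_{k-1}$, the seed, and the estimator's observations before that slot. The scheduler of \cite{wang} is separate, whatever estimator is used with it. So is a stochastic trigger applied to one component at a time.

For $X\ge0$, $t\in[0,1]$ and $\lambda=(\lambda_1,\dots,\lambda_m)\in[0,1]^m$, define
\begin{align*}
h(X)&=AXA'+Q,\\
g_{i,t}(X)&=X-t\,XC_i'(C_iXC_i'+R_i)^{-1}C_iX,\\
\varphi_\lambda&=g_{m,\lambda_m}\circ\dots\circ g_{1,\lambda_1}\circ h .
\end{align*}
The last map is the composite Riccati map of \cite{wang}. A scalar subscript means that all $\lambda_i$ are equal. Each $g_{i,t}$ is nondecreasing and concave in $X$, and nonincreasing in $t$ \cite[Lemma~1]{sinopoli}. The full-data Kalman filter has covariance $P_k^*=\varphi_1^k(P_0)$. This matrix is positive definite, since controllability gives $[A\ \ Q^{1/2}]$ full row rank.

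\begin{definition}
For $\mu\in(0,1)$, the \emph{best universal loss rate} $\dopt(\mu)$ is the infimum of the numbers $d_0\in[0,1]$ with the following property. For all sufficiently large $m$, every system with $m$ outputs has a strategy such that, for all $k\ge1$,
\[
\E\sum_i\gamma_k^i\le\mu m\quad\text{and}\quad M_k\le\varphi_{1-d_0}^k(P_0).
\]
\end{definition}

Let $\xi$ be standard normal, and choose $\eta$ so that $\Pr(|\xi|>\eta)=\mu$. The Gaussian approximation in \cite{wang} assigns to the threshold $\eta$ the loss rate
\begin{equation}
\dth(\mu)=(1-\beta)\,\E[\xi^2;|\xi|\le\eta].
\end{equation}
Our results involve instead
\begin{equation}\label{eq:d}
\begin{gathered}
\ell(\mu)=(1-\beta)(1-\mu),\qquad r(\mu)=H(\mu)/\ell(\mu),\\
d(\mu)=\ell(\mu)\,\e^{-2r(\mu)}.
\end{gathered}
\end{equation}

\begin{remark}
Formula \eqref{eq:d} has a simple reading. A fraction $\ell$ of the packets is lost. The power levels can carry $H(\mu)$ nats per slot, which is $r$ nats per lost packet. Describing a Gaussian variable at rate $r$ multiplies its variance by $\e^{-2r}$.
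\end{remark}

\section{Coded Power Scheduling and\\ Sequential Kalman Filtering}\label{sec:alg}

Fix $\bar\mu\in(0,1)$ and high-power probabilities $\mu_1,\dots,\mu_m\in(0,\bar\mu]$. Write $r_i=r(\mu_i)$, and set
\[
s=\lceil\sqrt m\rceil,\quad b=\lceil c_1\sqrt m\log m\rceil,\quad w=\lceil1/d(\bar\mu)\rceil,
\]
where $c_1$ is chosen in Lemma~\ref{lem:queue}. The last $(b+s)w$ slots of a period form its \emph{tail}, which consists of $b+s$ groups of $w$ slots. The other slots are divided into at most $s$ consecutive \emph{blocks} of at most $s$ slots each. If $(b+s)w\ge m$, there are no blocks, and we simply send every packet with high power and use the full-data filter.

The sensor keeps a queue of bits that describe the packets lost so far in the period. The power levels of each block carry bits from this queue, and the tail carries what remains. We omit the index $k$ within a period.

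\subsection{The filter}

Start from $\hat x^0=A\hat x_{k-1}$ and $P^0=h(P_{k-1})$. In slot $i$, given a weight $t_i\in[0,1]$ and a datum $u_i$, let
\begin{equation}\label{eq:filter}
\begin{aligned}
\sigma_i^2&=C_iP^{i-1}C_i'+R_i,\\
\hat x^i&=\hat x^{i-1}+t_i\sigma_i^{-2}P^{i-1}C_i'(u_i-C_i\hat x^{i-1}),\\
P^i&=g_{i,t_i}(P^{i-1}).
\end{aligned}
\end{equation}
Finally put $\hat x_k=\hat x^m$ and $P_k=P^m$. A zero weight skips the slot. For $t_i>0$, \eqref{eq:filter} is the Kalman update for the measurement
\begin{equation}\label{eq:noise}
u_i=y^i+\sigma_i\sqrt{(1-t_i)/t_i}\;\nu_i
\end{equation}
with an independent standard normal $\nu_i$. Its normalized innovation is
\begin{equation}\label{eq:innov}
z_i=\sqrt{t_i}\,(u_i-C_i\hat x^{i-1})/\sigma_i .
\end{equation}

\subsection{Carrying bits in the power levels}

Let $p$ be the law of independent Bernoulli$(\mu_i)$ power levels in one block. Partition $[0,1)$ into half-open intervals $I(\gamma)$ of lengths $p(\gamma)$, in lexicographic order. Let $N(\gamma)$ be the largest $l$ such that $I(\gamma)$ lies in a dyadic interval of length $2^{-l}$. The following is a form of the interval algorithm \cite{hanhoshi}.

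\begin{lemma}\label{lem:interval}
Let $U$ be uniform on $[0,1)$, and define $\gamma$ by $U\in I(\gamma)$. Then $\gamma$ has law $p$ and determines the first $N(\gamma)$ binary digits of $U$. For every integer $v\ge1$,
\[
\Pr\{N(\gamma)<-\log_2p(\gamma)-v-1\}\le(2s+1)2^{-v}.
\]
\end{lemma}

\begin{IEEEproof}
Only the last claim needs proof. The event $p(\gamma)<2^{-s-v}$ has probability at most $2^{-v}$. Outside it, $l=\lfloor-\log_2p(\gamma)\rfloor-v$ is at most $s$. The event in the lemma implies $N(\gamma)<l$. Then $l\ge1$, and $I(\gamma)$ contains a multiple of $2^{-l}$ in its interior. Hence $U$ is within $2^{-l-v}$ of such a multiple. For each $l\in\{1,\dots,s\}$ this has probability at most $2^{1-v}$.
\end{IEEEproof}

\subsection{Describing the lost packets}

\begin{lemma}[\cite{lielgamal,lianantharam}]\label{lem:poisson}
Let $f$ and $f^0$ be positive probability densities, and let $\rho=f/f^0$. Let $V_1,V_2,\dots$ be i.i.d.\ with density $f^0$, and let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process. Then $J=\arg\min_lT_l/\rho(V_l)$ satisfies
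\[
V_J\sim f,\qquad \E[J\mid V_J]\le1+\rho(V_J).
\]
\end{lemma}

\begin{IEEEproof}
The points $(V_l,T_l/\rho(V_l))$ form a Poisson process of intensity $f(v)\,dv\,dt$. Thus $V_J\sim f$, and the smallest second coordinate $\Theta$ is exponential with mean one, independently of $V_J$. Given this point, the other pairs $(V_l,T_l)$ form a Poisson process of intensity at most $f^0(v)\,dv\,dt$. The number $J-1$ counts those with $T_l<\Theta\rho(V_J)$, so its conditional mean is at most $\Theta\rho(V_J)$.
\end{IEEEproof}

Consider a block and a subset $L$ of its slots, thought of as lost. Use the weights $t_i=1-\e^{-2r_i}$ on $L$. On the rest of the block use $t_i=1$ and $u_i=y^i$. With the measurements and the filter state at the start of the block held fixed, define two densities for $u_L=(u_i)_{i\in L}$:
\begin{itemize}
\item $f_L$, under which the variables $(\nu_i)_{i\in L}$ in \eqref{eq:noise} are independent standard normal;
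\item $f_L^0$, under which the variables $(z_i)_{i\in L}$ in \eqref{eq:innov} are independent standard normal.
\end{itemize}
Both changes of variables are triangular and affine. Hence $\rho_L=f_L/f_L^0$ satisfies
\begin{equation}\label{eq:rho}
\log\rho_L=\sum_{i\in L}\Big(r_i+\frac{z_i^2-\nu_i^2}{2}\Big).
\end{equation}

A sample from $f_L^0$ is obtained by drawing the $z_i$ from the seed and running \eqref{eq:filter}. This does not require the lost measurements. Apply Lemma~\ref{lem:poisson}, with fresh seed variables for each block and each $L$, to obtain an index $J_L$ and a sample $u_L$. Put $J_\emptyset=1$. The \emph{codeword for $L$} is the Elias prefix code of $J_L$ \cite{elias}. Its length is at most
\begin{equation}\label{eq:elias}
\log_2J_L+2\log_2(1+\log_2J_L)+1 .
\end{equation}

\subsection{The scheduler}

Algorithm~\ref{alg} assembles these parts. To \emph{mask} a bit string means to add to it, modulo two, fresh uniform bits from the seed.

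\begin{algorithm}
\caption{(Coded Power Scheduler and Remote Estimator)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Sensor side.} Start the period with an empty queue.
\STATE \textbf{For each block $j$:} Compute the largest codeword length $\bar\Lambda_j$ over all subsets $L$. Declare the block \emph{coded} if the queue length plus $\bar\Lambda_j$ is at most $b$, and \emph{plain} otherwise.
\STATE \emph{Coded block:} Extend the queue content by infinitely many zeros, mask it, and read the result as the binary digits of $U$. Transmit with the levels $\gamma$ for which $U\in I(\gamma)$. Delete the first $N(\gamma)$ bits of the queue, or all of them if there are fewer. Learn the lost set $L$, and append its codeword to the queue.
\STATE \emph{Plain block:} Transmit with high power throughout. Draw simulated levels $\gamma\sim p$ and simulated channel variables from the seed. Let $L$ be the simulated lost set. Leave the queue unchanged.
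\STATE In both cases, run \eqref{eq:filter} with the weights and the sample $u_L$ that belong to $L$.
\STATE \textbf{Tail:} Form $s$ bits that record which blocks were plain, followed by the queue content extended by zeros to $b$ bits. Mask these bits and assign one to each group. For a $0$, use high power throughout the group. For a $1$, use low power in exactly one slot, chosen uniformly. Run \eqref{eq:filter} with $t_i=\theta^i$ and $u_i=\theta^iy^i$.
\STATE \textbf{Estimator side.} At the end of the period, read the bits, recover the data $u_i$ block by block, and run \eqref{eq:filter}.
\end{algorithmic}
\end{algorithm}

In a plain block the estimator deliberately degrades some measurements that it has received. The choice between coded and plain depends on the data, and this step prevents that choice from biasing the filter.

The \emph{filter pattern} consists of the actual levels and arrivals in coded blocks and in the tail, and of the simulated ones in plain blocks. Let $\Pi$ denote the filter pattern of all periods.

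\begin{proposition}\label{prop:exact}
For any value of $b$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item With probability one, the two ends hold the same $(\hat x_k,P_k)$ after every period.
\item The pattern $\Pi$ is independent of the system trajectory. Its restrictions to the individual block slots and tail groups are mutually independent. Block slot $i$ has high power with probability $\mu_i$ and is lost with probability $\ell(\mu_i)$.
\item Given $\Pi$, the noises $\nu_i$ of all lost block slots are independent standard normal and independent of the system trajectory.
\end{enumerate}
Consequently, given $\Pi$, we have $x_k-\hat x_k\sim\mathcal N(0,P_k)$, and the innovations $z_i$ of the slots with $t_i>0$ are independent standard normal.
\end{proposition}

\begin{IEEEproof}
The test before each block keeps the queue length at most $b$, so the tail delivers every remaining bit. The estimator first reads from the tail which blocks were plain. It then forms one stream from the $N(\gamma)$ unmasked bits of each coded block and the last $b$ bits of the tail.

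The codeword of a coded block starts at the first position that follows both the previous codeword and the bits carried by that block. Filler zeros occur only when the queue is exhausted, so the codeword is contiguous. The prefix property locates its end. By induction the estimator knows the filter state at the start of the block, so it can generate the sample with index $J_L$. In a plain block it has all the measurements and repeats the sensor's computation. This proves 1).

Fix a block. Let $\mathcal F$ be generated by the entire system trajectory and all variables used before this block. Let $\mathcal R$ be the fresh seed variables used for its codewords. Whether the block is coded is determined by $(\mathcal F,\mathcal R)$.

Given $(\mathcal F,\mathcal R)$, the filter pattern of the block has the law stated in 2) in either case. For a plain block this holds by construction. For a coded block it holds because $U$ is uniform and the channel variables are fresh. The pattern is therefore independent of $(\mathcal F,\mathcal R)$. In particular, $\mathcal R$ keeps its original law given $\mathcal F$ and the pattern. Under the same conditioning, Lemma~\ref{lem:poisson} gives $\nu_L\sim\mathcal N(0,I)$.

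Masking likewise makes the pattern of each tail group independent of the trajectory and of everything before it. None of these conditional laws depends on the past. Multiplying them in order proves 2) and 3).

Given $\Pi$, all $t_i$ and $\sigma_i$ are constants. Thus \eqref{eq:noise} is a linear Gaussian measurement model, and \eqref{eq:filter} is its Kalman filter. The last assertion follows.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{prop:exact} involves no approximation. The estimate $\hat x_k$ is the conditional mean given the filter pattern and the data $u_i$. The estimator also holds the seed, and an estimate that uses all of its information can only be more accurate.
\end{remark}

\section{Statistical Properties and Sufficient, Necessary Conditions on the Rate}\label{sec:cond}

We first compare the two loss rates and then show that plain blocks are rare.

\begin{lemma}\label{lem:rates}
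The following hold.
\begin{enumerate}
\item On $[0,1)$, $r$ is increasing and $d$ is continuous and decreasing. For $t,\varepsilon\in(0,1]$,
\[
d(1-t\varepsilon)\le t^{(3-\beta)/(1-\beta)}\,d(1-\varepsilon).
\]
\item For every $\mu\in(0,1)$, $d(\mu)<\dth(\mu)$.
\item As $\varepsilon\to0$,
\begin{align*}
d(1-\varepsilon)&\sim(1-\beta)\,\e^{-2/(1-\beta)}\varepsilon^{(3-\beta)/(1-\beta)},\\
\dth(1-\varepsilon)&\sim(1-\beta)\,\pi\varepsilon^3/6 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) With $\varepsilon=1-\mu$, the derivative of $r$ in $\mu$ is $-\log\mu/((1-\beta)\varepsilon^2)>0$. Since $-\log\mu\ge\varepsilon$, the derivative of $\log d$ with respect to $\log\varepsilon$ is
\[
1-\frac{2\log\mu}{(1-\beta)\varepsilon}\ge\frac{3-\beta}{1-\beta}.
\]

2) Let $h_0=\frac12\log(2\pi\e)$. Let $h_{\rm out}$ and $h_{\rm in}$ be the differential entropies of $\xi$ given $|\xi|>\eta$ and given $|\xi|\le\eta$. Then
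\[
h_0=H(\mu)+\mu h_{\rm out}+(1-\mu)h_{\rm in}.
\]
Moving the two tails to the origin preserves $h_{\rm out}$ and gives a density proportional to $\exp(-u^2/2-\eta|u|)$. Its second moment is below one, because $\e^{-\eta|u|}$ decreases in $u^2$. Hence $h_{\rm out}<h_0$.

Also $h_{\rm in}\le h_0+\frac12\log v$, where $v=\E[\xi^2\mid|\xi|\le\eta]<1$. Therefore $\exp(-2H(\mu)/(1-\mu))<v$, and
\[
d(\mu)<\ell(\mu)v^{1/(1-\beta)}\le\ell(\mu)v=\dth(\mu).
\]

3) Use $H(1-\varepsilon)/\varepsilon=\log(1/\varepsilon)+1+o(1)$, together with $\eta\sim\varepsilon\sqrt{\pi/2}$ and $v\sim\eta^2/3$.
\end{IEEEproof}

\begin{lemma}\label{lem:queue}
There is a constant $c_1$, depending only on $\beta$ and $\bar\mu$, such that for every system with $m\ge2$ and every period, the probability that some block is plain is at most $1/m$.
\end{lemma}

\begin{IEEEproof}
Here $c$ denotes constants that depend only on $\beta$ and $\bar\mu$, and in particular not on $b$. An estimate holds \emph{typically} if it fails with probability at most $cm^{-3}$. For block $j$, whether coded or plain, let $L_j$, $N_j$ and $\Lambda_j$ be the lost set, the number $N(\gamma)$ and the codeword length that belong to its filter pattern.

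\emph{Step 1: the longest codeword.} Let $\tilde y$ be the vector of measurements in the block minus their prediction at the start of the block. Let $\Sigma>0$ be the corresponding covariance in the filter, and put $\zeta=\tilde y'\Sigma^{-1}\tilde y$. By Proposition~\ref{prop:exact}, $\zeta$ is chi-square with at most $s$ degrees of freedom. So typically $\zeta\le cs$.

Fix any $L$. Let $D$ be the diagonal covariance of the noise added in \eqref{eq:noise}, and put $\nu_i=0$ outside $L$. The innovations whiten the data of the block. Hence, for all values of $u_L$,
\begin{align}
\sum_{i\in\text{block}}z_i^2&=(\tilde y+D^{1/2}\nu)'(\Sigma+D)^{-1}(\tilde y+D^{1/2}\nu)\nonumber\\
&\le\zeta+\sum_{i\in L}\nu_i^2 .\label{eq:energy}
\end{align}
The inequality is $G'(GG')^{-1}G\le I$ for $G=[\Sigma^{1/2}\ \ D^{1/2}]$. No system parameter appears in it.

By \eqref{eq:rho} and \eqref{eq:energy}, $\rho_L\le\exp(s\,r(\bar\mu)+\zeta/2)$ everywhere. Lemma~\ref{lem:poisson} and Markov's inequality, applied given $\mathcal F$, show that typically
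\[
\sum_LJ_L\le m^32^s\big(1+\e^{s\,r(\bar\mu)+\zeta/2}\big).
\]
Together with \eqref{eq:elias}, this gives typically
\begin{equation}\label{eq:max}
\Lambda_j\le\bar\Lambda_j\le cs .
\end{equation}

\emph{Step 2: bits produced and bits carried.} Lemma~\ref{lem:poisson} gives $\E[J/\rho(V_J)]\le1+\E[1/\rho(V_J)]=2$. The set $L_j$ is independent of $(\mathcal F,\mathcal R)$, so typically $J_{L_j}\le m^3\rho_{L_j}(u_{L_j})$. By \eqref{eq:rho}, \eqref{eq:elias} and \eqref{eq:max}, typically
\begin{equation}\label{eq:produced}
\Lambda_j\log2\le\sum_{i\in L_j}\Big(r_i+\frac{z_i^2-\nu_i^2}2\Big)+c\log m .
\end{equation}
Let $\iota_i$ equal $-\log\mu_i$ or $-\log(1-\mu_i)$, according as slot $i$ has high or low power in the filter pattern. Lemma~\ref{lem:interval} with $v=\lceil4\log_2m\rceil$ shows that typically
\begin{equation}\label{eq:carried}
N_j\log2\ge\sum_{i\in\text{block }j}\iota_i-c\log m .
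\end{equation}

\emph{Step 3: the balance.} Let $\mathbf 1_i$ indicate a loss in slot $i$ of the filter pattern. The contribution of this slot to the difference between the right sides of \eqref{eq:produced} and \eqref{eq:carried} is
\[
(\mathbf 1_ir_i-\iota_i)+\tfrac12\mathbf 1_i(z_i^2-1)-\tfrac12\mathbf 1_i(\nu_i^2-1).
\]
The first terms are independent across slots. They have mean zero because $\ell(\mu_i)r_i=H(\mu_i)$. They are uniformly subexponential because $r_i\le r(\bar\mu)$ and $\E\e^{\iota_i/2}\le\sqrt2$.

Given $\Pi$, the second terms are independent, centered and uniformly subexponential by Proposition~\ref{prop:exact}. The same is true of the third terms. We do not need independence between the three families.

Apply Bernstein's inequality to each family. Over any fixed run of consecutive blocks, the sum of the contributions is typically at most $c\sqrt{m\log m}$. There are at most $s$ blocks and $s^2\le4m$ runs. Hence, outside an event of probability $cm^{-2}$, \eqref{eq:max} holds for every block and
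\begin{equation}\label{eq:runs}
\sum_{j\in\text{run}}(\Lambda_j-N_j)\le c\sqrt m\log m
\end{equation}
holds for every run.

\emph{Step 4: the queue.} Before the first plain block, the queue length obeys $q_j=\max(q_{j-1}-N_j,0)+\Lambda_j$ with $q_0=0$. Thus
\[
q_j=\max_{1\le l\le j}\Big(\Lambda_l+\sum_{l<l'\le j}(\Lambda_{l'}-N_{l'})\Big).
\]
By \eqref{eq:max} and \eqref{eq:runs}, $q_{j-1}+\bar\Lambda_j\le c\sqrt m\log m$. If $c_1$ is at least this constant, no first plain block can occur.

Finally, $cm^{-2}\le1/m$ except for finitely many $m$. Enlarge $c_1$ so that for those $m$ there are no blocks.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}[Sufficient condition]\label{thm:suff}
Let $\beta\in[0,1)$ and $\bar\mu\in(0,1)$. There is a constant $c=c(\beta,\bar\mu)$ with the following properties. Consider any system with $m\ge2$ outputs under Assumptions~\ref{as:sys} and~\ref{as:info}, and any $\mu_1,\dots,\mu_m\in(0,\bar\mu]$.
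\begin{enumerate}
\item With $\lambda_i=1-d(\mu_i)$, Algorithm~\ref{alg} satisfies, for all $k\ge1$,
\begin{gather}
M_k\le\varphi_\lambda^k(P_0),\label{eq:main}\\
\E\sum_i\gamma_k^i\le\sum_i\mu_i+c\sqrt m\log m .\label{eq:budget}
\end{gather}
In each period, with probability at least $1-1/m$, its set of lost packets coincides with a set that is independent of the measurements.

\item If all $\mu_i\ge1/2$, a variant satisfies \eqref{eq:main} and \eqref{eq:budget} with $\lambda_i=1-3d(\mu_i)$. Per period, each end performs one prediction step, at most $2m$ updates \eqref{eq:filter}, and at most $cm\log m$ further real operations. Here a random draw, an elementary function, and the normal distribution function or its inverse each count as one operation.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If there are no blocks, then $M_k=P_k^*$ and $m\le(b+s)w$, so the claims are immediate. Assume otherwise.

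1) In a block slot, $t_i$ is independent of $P^{i-1}$ and has mean $1-\ell(\mu_i)\e^{-2r_i}=\lambda_i$.

In a tail group, a given slot has low power with probability $1/(2w)$, and no slot does with probability $1/2$. Given the earlier filter pattern, the loss probability of a tail slot is therefore at most $1/w\le d(\bar\mu)\le d(\mu_i)$.

In both cases the conditional mean of $t_i$ is at least $\lambda_i$. Since $g_{i,t}$ is affine and nonincreasing in $t$, and concave in its argument,
\[
\E P^i\le\E\,g_{i,\lambda_i}(P^{i-1})\le g_{i,\lambda_i}(\E P^{i-1}).
\]
Monotonicity and induction give $\E P_k\le\varphi_\lambda^k(P_0)$. By Proposition~\ref{prop:exact}, $M_k=\E P_k$. This proves \eqref{eq:main}.

The actual pattern equals the filter pattern unless some block is plain. Lemma~\ref{lem:queue} now gives the statement about the lost set. It also gives
\[
\E\sum_i\gamma_k^i\le\sum_i\mu_i+(b+s)w+1,
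\]
which is \eqref{eq:budget}.

2) We replace the codewords by those of a randomized scalar quantizer \cite{wilson,hegazy}. Since $r_i\ge r(1/2)\ge\log4$, the number $\delta_i=3\e^{-2r_i}$ is at most $3/16$. Give a lost block slot the weight $t_i=1/(1+\delta_i)$. The mean weight of the slot is then at least $1-3d(\mu_i)$.

For each block slot, draw from the seed a chi variable $\chi_i$ with three degrees of freedom. Draw also a uniformly shifted grid of spacing $\Delta_i=2\sqrt{\delta_i}\,\chi_i$. For $i\in L$, round $(y^i-C_i\hat x^{i-1})/\sigma_i$ to the nearest grid point, and define $u_i$ by letting $(u_i-C_i\hat x^{i-1})/\sigma_i$ equal that point.

Then \eqref{eq:noise} holds with $\nu_i$ uniform on $[-\chi_i,\chi_i]$, whatever the input. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\nu_i$ is standard normal, given $\mathcal F$, the pattern of the block and the earlier noises.

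Assign to each rounding cell its standard normal probability. Encode the sequence of cells in $L$ by arithmetic coding. This is a prefix code whose length exceeds the ideal length by at most two bits. The proof of Proposition~\ref{prop:exact} now applies, with the grids as $\mathcal R$.

The cell of slot $i$ has center $\sqrt{1+\delta_i}\,z_i$. By Jensen's inequality over the cell, its ideal length in nats is at most
\begin{equation}\label{eq:cell}
-\log\Delta_i+\tfrac12\log(2\pi)+\tfrac12(1+\delta_i)z_i^2+\Delta_i^2/24 .
\end{equation}
We have $\E\chi_i^2=3$ and $\E\log\chi_i=\frac12(2-\gamma_{\rm E}-\log2)$, where $\gamma_{\rm E}$ is Euler's constant. Given $\Pi$, the mean of \eqref{eq:cell} is therefore
\begin{multline*}
r_i-\tfrac12\log3+\tfrac12(\log\pi-1+\gamma_{\rm E})+\delta_i\\
\le r_i-0.5493+0.3610+0.1875<r_i .
\end{multline*}
The deviation from this mean is a centered function of $z_i$ plus a centered function of $\chi_i$. Given $\Pi$, each of these two families is independent and uniformly subexponential. Step 3 of Lemma~\ref{lem:queue} thus applies with \eqref{eq:cell} in place of the summand in \eqref{eq:produced}.

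By \eqref{eq:energy} and $|\nu_i|\le\chi_i$, the codeword length for every $L$ is at most
\[
c\Big(s+\zeta+\sum_{i\in\text{block}}(\chi_i^2+|\log\chi_i|)\Big).
\]
Use this quantity as $\bar\Lambda_j$. It is typically at most a constant times $s$. So Lemma~\ref{lem:queue} and the proof of 1) carry over.

Computing $\zeta$ takes one extra pass of \eqref{eq:filter} over the block. Masking, the interval algorithm and arithmetic coding take $O(s+b)$ operations per block. There are at most $s$ blocks, which gives the operation count.
\end{IEEEproof}

Any condition for boundedness of $\varphi_\lambda^k(P_0)$, such as the matrix inequality in \cite{wang}, now bounds the true error of Algorithm~\ref{alg}.

\emph{Example:} Let $\beta=\mu=1/2$. Then $\ell=1/4$ and $r=4\log2$, so $d=1/1024$. The nominal loss rate of the threshold rule is $\dth\approx0.0357$, about $36$ times larger. To reach $1/1024$, the threshold rule can use low power for only about $15.5\%$ of the packets. For the coded scheduler this share tends to $50\%$ as $m$ grows.

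For the converse, we measure the excess over the full-data filter by
\[
\mathcal E_k=\frac1m\tr\big[(P_k^*)^{-1}(M_k-P_k^*)\big].
\]

\begin{theorem}[Necessary condition]\label{thm:nec}
Under Assumptions~\ref{as:sys} and~\ref{as:info}, fix $k\ge1$ and suppose that $C\,h(P_{k-1}^*)\,C'\ge aR$ for some $a>0$. Consider any strategy with $\E\sum_i\gamma_k^i\le\mu m$, where $\mu\in(0,1)$.
\begin{enumerate}
\item We have
\[
\mathcal E_k\ge a\,\mu^{\mu/(1-\mu)}d(\mu)\ge a\,d(\mu)/\e .
\]
\item If the lost set of period $k$ differs with probability at most $\alpha$ from a random set that is independent of the measurements, then
\[
\mathcal E_k\ge a\,d(\mu)\exp\big(-\sqrt{2\alpha}/\ell(\mu)\big).
\]
\item If the strategy is separate, then $\mathcal E_k\ge a\,\dth(\mu)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Reduction to a white source.} Rescale the components so that $R=I$. The full-data innovation $\tilde y_k$ has covariance $S=C\,h(P_{k-1}^*)\,C'+I\ge(1+a)I$. Using additional independent randomness, write
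\[
\tilde y_k=\tilde y^\circ+\sqrt{1+a}\;\xi ,
\]
where now $\xi\sim\mathcal N(0,I_m)$ is independent of the Gaussian vector $\tilde y^\circ$.

Let $\mathcal W$ consist of $W$, $\tilde y^\circ$, and the measurements and channel variables of the earlier periods. Then $\xi$, $\mathcal W$ and $B=(\beta_k^i)_i$ are independent. Give $\mathcal W$ to the estimator. Receiving $y_k^i$ is then the same as receiving $\xi_i$. Let $\hat\xi$ be the conditional mean of $\xi$ at the end of the period, and put $\Delta=\E|\xi-\hat\xi|^2/m$.

The error of the full-data filter is independent of $(\xi,\mathcal W,B)$. Its gain $K=P_k^*C'$ satisfies
\[
K'(P_k^*)^{-1}K=I-S^{-1}\ge\frac a{1+a}\,I .
\]
The orthogonality principle gives
\[
M_k-P_k^*\ge(1+a)\,K\,\E[(\xi-\hat\xi)(\xi-\hat\xi)']\,K' .
\]
Hence $\mathcal E_k\ge a\Delta$, and it remains to bound $\Delta$.

\emph{A counting inequality.} Let $\mu_0=\E\sum_i\gamma^i/m\le\mu$ and $\ell_0=\ell(\mu_0)$. Put $F=\{i:\beta_k^i=0\}$, so that the lost set is $L=\{i\in F:\gamma^i=0\}$. Since $\beta_k^i$ is independent of $\gamma^i$,
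\[
\E|L|=m\ell_0,\qquad\E|F\setminus L|=m(1-\beta)\mu_0 .
\]

Fix $\tau_0>0$ and $\tau_1\in(0,1]$. For each $\gamma\in\{0,1\}^m$, define
\begin{align*}
\Phi(\gamma)={}&\prod_{i=1}^m\mu_0^{\gamma^i}(1-\mu_0)^{1-\gamma^i}
\prod_{i\in F\setminus L}\sqrt{\tau_1}\,\e^{(1-\tau_1)\xi_i^2/2}\\
&\times\prod_{i\in L}\sqrt{\tau_0}\,\e^{\xi_i^2/2-\tau_0(\xi_i-\hat\xi_i)^2/2}.
\end{align*}
Here $L$ and $\hat\xi$ are those that the levels $\gamma$ would produce, with the estimation rule extended arbitrarily to records that never occur.

For fixed $(\gamma,\mathcal W,B)$, the vector $\hat\xi$ depends only on the coordinates of $\xi$ outside $L$. Integrate first over the coordinates in $L$ and then over the others. The last two products together have mean one. Therefore $\E\sum_\gamma\Phi(\gamma)=1$.

In particular, $\E\Phi\le1$ at the levels actually chosen. Jensen's inequality gives $\E\log\Phi\le0$, that is,
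\begin{multline}\label{eq:count}
\ell_0\log\tau_0-\tau_0\Delta+(1-\beta)\mu_0\log\tau_1\\
+\frac1m\E\Big[\sum_{L}\xi_i^2+(1-\tau_1)\sum_{F\setminus L}\xi_i^2\Big]\le2H(\mu_0).
\end{multline}
Letting $\tau_0\to\infty$ shows that $\Delta>0$. We take $\tau_0=\ell_0/\Delta$.

1) The set $F$ is independent of $\xi$, so the last term on the left of \eqref{eq:count} is at least $(1-\tau_1)(1-\beta)$. Take $\tau_1=\mu_0$, or let $\tau_1\to0$ if $\mu_0=0$. This lower bound then equals $\ell_0$ and cancels $\tau_0\Delta$. We obtain
\[
\Delta\ge\mu_0^{\mu_0/(1-\mu_0)}d(\mu_0).
\]
The function $\mu^{\mu/(1-\mu)}$ decreases from $1$ to $1/\e$ on $(0,1)$, and $d$ is decreasing. This proves 1).

2) Let $L^\circ$ be the independent set. Then $\E\sum_{L^\circ}(\xi_i^2-1)=0$. By the Cauchy--Schwarz inequality,
\[
\E\sum_L(\xi_i^2-1)\ge-\sum_{i=1}^m\E\big[|\xi_i^2-1|;L\ne L^\circ\big]\ge-m\sqrt{2\alpha}.
\]
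Taking $\tau_1=1$ in \eqref{eq:count} gives $\Delta\ge d(\mu_0)\exp(-\sqrt{2\alpha}/\ell_0)$. The right side decreases in $\mu_0$, which proves 2).

3) Given $\mathcal W$ and the earlier observations, the outcome of slot $i$ under a separate strategy depends only on $\xi_i$ and $\beta_k^i$. By induction, the coordinates of $\xi$ stay conditionally independent, and only slot $i$ changes the conditional law of $\xi_i$. Thus $\xi_i$ is standard normal before its slot. If it is lost, $\hat\xi_i$ equals a number $o_i$ determined before that slot. Hence
\begin{align*}
\frac{\E(\xi_i-\hat\xi_i)^2}{1-\beta}&=\E[(1-\gamma^i)(\xi_i-o_i)^2]\\
&\ge\E\min\{(\xi_i-o_i)^2,\eta^2\}-\eta^2\,\E\gamma^i\\
&\ge\E\min\{\xi_i^2,\eta^2\}-\eta^2\,\E\gamma^i .
\end{align*}
The last step uses $\Pr(|\xi_i-o|>u)\ge\Pr(|\xi_i|>u)$ for all constants $o$ and $u\ge0$. Averaging over $i$ and using $\Pr(|\xi_i|>\eta)=\mu$ gives $\Delta\ge\dth(\mu)$.
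\end{IEEEproof}

\begin{corollary}[Best universal loss rate]\label{cor:universal}
For all $\mu\in(0,1)$ and $\beta\in[0,1)$,
\[
d(\mu)/\e\le\mu^{\mu/(1-\mu)}d(\mu)\le\dopt(\mu)\le d(\mu)<\dth(\mu).
\]
If each period's lost set must be independent of the measurements, up to an event whose probability tends to zero as $m\to\infty$, then the best universal loss rate is exactly $d(\mu)$.
\end{corollary}

\begin{IEEEproof}
For the upper bounds, apply Theorem~\ref{thm:suff} with $\bar\mu=\mu$ and $\mu_i=\mu-c\log m/\sqrt m$, and use Lemma~\ref{lem:rates}.

For the lower bounds, take $A=0$ and $C=Q=R=I$. Then $a=1$, $P_k^*=I/2$ and $\varphi_{1-d_0}^k(P_0)=(1+d_0)I/2$. The Riccati bound implies $\mathcal E_k\le d_0$, and Theorem~\ref{thm:nec} applies.
\end{IEEEproof}

\begin{remark}
The gap is smaller in terms of energy. By Lemma~\ref{lem:rates}, multiplying the low-power fraction by $\e^{-(1-\beta)/(3-\beta)}$ divides $d$ by at least $\e$. So, for any prescribed universal loss rate, the coded scheduler asymptotically achieves at least this share of the largest possible saving over constant high power. The share exceeds $71\%$ for every $\beta$, and $95\%$ for $\beta\ge0.9$.
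\end{remark}

Corollary~\ref{cor:universal} concerns the worst case over systems. For well-conditioned systems the two theorems also match for each system individually.

\begin{corollary}[Optimal excess error]\label{cor:system}
Suppose that $n\le\kappa m$ and that, for all $k\ge1$,
\[
aR\le C\,h(P_{k-1}^*)\,C'\le\bar aR ,
\]
where $0<a\le\bar a$. Let $\mu\in(0,1)$ satisfy $(1+\bar a)d(\mu)\le1/3$, and let $m$ exceed a number that depends only on $\beta$ and $\mu$. Among strategies with $\E\sum_i\gamma_k^i\le\mu m$ in every period, the following hold for all $k\ge1$.
\begin{enumerate}
\item Every strategy has $\mathcal E_k\ge a\,d(\mu)/\e$.
\item Algorithm~\ref{alg} attains $\mathcal E_k\le2\kappa(1+\bar a)\,d(\mu)$.
\item Every separate strategy has $\mathcal E_k\ge a\,\dth(\mu)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Parts 1) and 3) follow from Theorem~\ref{thm:nec}. For 2), choose the $\mu_i$ as in Corollary~\ref{cor:universal}, with $m$ so large that $d_1=d(\mu_i)\le1.2\,d(\mu)$. Put $\vartheta=1/(1-(1+\bar a)d_1)$.

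Let $P$ be the full-data covariance before slot $i$. Then $v=C_iPC_i'\le\bar aR_i$. The inequality $g_{i,1-d_1}(\vartheta P)\le\vartheta g_{i,1}(P)$ holds as soon as
\[
(1-d_1)\,\vartheta\,(v+R_i)\ge\vartheta v+R_i .
\]
This is equivalent to $\vartheta(1-d_1(1+v/R_i))\ge1$, which is true. Also $h(\vartheta P)\le\vartheta h(P)$ for every $P\ge0$.

Induction and Theorem~\ref{thm:suff} give $M_k\le\vartheta P_k^*$. Since $(1+\bar a)d_1\le0.4$, we conclude that $\mathcal E_k\le\kappa(\vartheta-1)\le2\kappa(1+\bar a)d(\mu)$.
\end{IEEEproof}

For instance, if $C=Q=R=I$ and $P_0\le I$, the conditions on the system hold for any matrix $A$, with $\kappa=a=1$ and $\bar a=1+\|A\|^2$.

Fix $a$, $\bar a$ and $\kappa$, and let first $m\to\infty$ and then $\mu\to1$. By Lemma~\ref{lem:rates}, the optimal excess error is of order $(1-\mu)^{(3-\beta)/(1-\beta)}$. Every separate strategy is worse by a factor of order at least $(1-\mu)^{-2\beta/(1-\beta)}$. This includes the threshold scheduler combined with the exact non-Gaussian conditional mean.

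\section{Concluding Remarks}\label{sec:concl}

For systems with many outputs, the composite Riccati bound of \cite{wang} can be guaranteed without a Gaussian approximation, and with a strictly better rate than the threshold rule was predicted to have. The best universal loss rate lies between $d(\mu)/\e$ and $d(\mu)$. When low-power packets sometimes arrive, choosing the power levels jointly changes the exponent of the tradeoff between energy and excess error.

Several limitations remain. We have not determined $\dopt(\mu)$ exactly. Optimality for an individual system is proved only up to constants and under the hypotheses of Corollary~\ref{cor:system}. The constant in the energy overhead is at least of order $1/d(\bar\mu)$, so the present construction needs a very large $m$. Finally, the scheme relies on observed power levels and on a perfectly reliable high-power level. It would be useful to know the best rate when either of these assumptions is dropped.

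\end{document}
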